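# Koopman Set-Membership Control Beyond Static Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stabilization of an unknown nonlinear system through a bilinear Koopman model with a proportionally bounded residual. Xie et al. gave a sum-of-squares (SOS) condition under which one rational feedback stabilizes all models consistent with the data. We prove exponential stabilization under a strictly weaker SOS condition, which lets each consistent model have its own gain. The condition is checked offline, and the controller selects a model online by projection. On a compact region and with full-rank data, the Lyapunov function after $t$ steps is at most $(\lambda+\beta/t)^t$ times its initial value, where $\lambda$ is the certified rate and $\beta$ is explicit. The design succeeds on some data sets for which no static feedback stabilizes the consistent set. For a fully actuated integrator of dimension $N$, with suitable data and a sufficiently small input coefficient in the residual bound, it locally tolerates any state coefficient $c_x<1$. The earlier condition always requires $c_x^2(N-1)<1$. In this example, the per-step factor in our bound is asymptotically optimal among all deterministic causal controllers for $\log N\ll t\ll N$.

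## I. Introduction

Koopman methods replace a control-affine system by a bilinear model for finitely many observables. Under suitable conditions, the error of this model is proportional to the lifted state and the input [2]. Once the model matrices have been identified, a rational feedback that is robust to this error can be sought by SOS programming [3].

Direct data-driven methods work instead with all models that explain the measurements. They use quadratic matrix inequalities [4], one multiplier per sample [5], or the tighter Frobenius-type enclosures of [6]. Xie, Xiong, Berberich, Papachristodoulou and Allgöwer [1] brought this approach to Koopman models. Their theorem asks for one static feedback that serves the whole consistent set. Richer multipliers, Lyapunov functions and feedback classes can reduce its conservatism, but cannot help when no such feedback exists.

Adaptive control avoids a common feedback. Projection estimators and relative dead zones are classical [7], [8], and exponential bounds for linear plants appear in [9]. Consistent model chasing [10] treats nonlinear plants, given a robust controller for each model. For fully actuated linear plants with an energy-type residual bound, the efficient controller of [11] tolerates a residual gain of order $N^{-1/2}$. Exact minimax controllers are known for certain scalar [12] and fully actuated [13] problems with additive disturbances.

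In this work, we extend the program of [1] to an offline certificate for an adaptive controller.

- Theorem 1 contains [1, Theorem 1] as a special case. In its adaptive case, which needs a compact region and full-rank data, learning costs a bounded transient factor and leaves the certified rate unchanged.
- On a ball, the program is feasible whenever each model in a least-squares ellipsoid strictly passes a model-based test with a shared Lyapunov matrix and shared residual multipliers. No denominator has to be guessed (Proposition 2).
- Theorem 2 gives a region of attraction for the nonlinear system, with state and input constraints met at the sampling instants.
- Section IV gives examples that no static feedback can solve, including one with two states and one input. For a fully actuated integrator, it also gives an asymptotically matching lower bound on the transient.

Section II states the problem. Section III develops the design, Section IV contains the examples and lower bounds, and Section V concludes.

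**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_P^2=v^\top Pv$ for vectors $v$. The standard basis vectors are $e_i$, and $\star$ denotes a block implied by symmetry. A polynomial matrix is SOS if it equals $F^\top F$ for a polynomial matrix $F$. It is strictly SOS if it remains SOS after subtracting $\epsilon I$ for some $\epsilon>0$.

## II. Problem Setup

Consider the unknown system
$$\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i,\qquad x\in\mathbb R^n, \tag{1}$$
with $f,g_i$ locally Lipschitz and $f(0)=0$. The input is held constant over sampling intervals of length $T_s$. With $x_t=x(tT_s)$ and the lifted state $z_t=\Phi(x_t)\in\mathbb R^N$, we write
$$z_{t+1}=\Theta_s\psi(z_t,u_t)+r_t. \tag{2}$$
Here $\Theta_s=[A_s\ \ B_s\ \ \tilde B_s]\in\mathbb R^{N\times p}$ is unknown, $p=N+m+mN$, and
$$\psi(z,u)=\begin{bmatrix}z\\u\\u\otimes z\end{bmatrix}=Ez+G(z)u,\qquad E=\begin{bmatrix}I_N\\0\\0\end{bmatrix},\quad G(z)=\begin{bmatrix}0\\I_m\\I_m\otimes z\end{bmatrix}.$$

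**Assumption 1.** The lifting $\Phi$ is known and $\mathcal C^1$, its first $n$ entries are $x$, and $\Phi(0)=0$. There are compact neighborhoods $\mathbb X,\mathbb U$ of the origins and known $c_x,c_u>0$ such that, whenever $(x_t,u_t)\in\mathbb X\times\mathbb U$, the solution exists over the sampling interval and
$$\|r_t\|\le\gamma(z_t,u_t):=c_x\|z_t\|+c_u\|u_t\|. \tag{3}$$

We are given $T$ lifted samples $(z_i^f,u_i^f,z_i^+)$ taken in $\mathbb X\times\mathbb U$. Put $\psi_i=\psi(z_i^f,u_i^f)$ and $\gamma_i=\gamma(z_i^f,u_i^f)$. The consistent set
$$\Sigma=\{\Theta:\ \|z_i^+-\Theta\psi_i\|\le\gamma_i,\ i=1,\dots,T\}$$
is closed, convex and contains $\Theta_s$. As in [1], the goal is to stabilize
$$z_{t+1}=\Theta^*\psi(z_t,u_t)+r_t \tag{4}$$
for every constant $\Theta^*\in\Sigma$ and all residuals satisfying (3). Our guarantees hold for arbitrary residual sequences. Our lower bounds use only the class $Re$ of functions $r(z,u)$ satisfying (3).

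The adaptive case needs one further assumption.

**Assumption 2.** The vectors $\psi_1,\dots,\psi_T$ span $\mathbb R^p$.

## III. Koopman-based Data-driven Controller Design

We first describe $\Sigma$ and the estimator. We then treat the bilinear system (4), and finally the nonlinear system (1).

### A. Data-driven characterization

For $\tau\in[0,\infty)^T$ and symmetric $X\in\mathbb R^{N\times N}$, let
$$C(\tau,X)=\sum_i\tau_i\begin{bmatrix}z_i^+\\-\psi_i\end{bmatrix}\begin{bmatrix}z_i^+\\-\psi_i\end{bmatrix}^\top-\operatorname{diag}(X,0),$$
$$M(\tau,X)=\Big(\sum_i\tau_i\gamma_i^2-\operatorname{tr}X\Big)\operatorname{diag}(I_N,0)-C(\tau,X).$$
The multiplier of [1], [5] is $M(\tau,0)$. The variable $X$ incorporates a Frobenius-type enclosure, whose advantage was shown in [6].

**Lemma 1.** A matrix $\Theta$ lies in $\Sigma$ if and only if $[I\ \ \Theta]M(\tau,X)[I\ \ \Theta]^\top\succeq0$ for all $\tau\ge0$ and $X$ with $C(\tau,X)\succeq0$.

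*Proof.* Let $\Theta\in\Sigma$ and $F=[I\ \ \Theta]C(\tau,X)[I\ \ \Theta]^\top\succeq0$. Then
$$\operatorname{tr}F=\sum_i\tau_i\|z_i^+-\Theta\psi_i\|^2-\operatorname{tr}X\le\sum_i\tau_i\gamma_i^2-\operatorname{tr}X.$$
The matrix in question therefore dominates $(\operatorname{tr}F)I-F\succeq0$. For the converse, take $X=0$ and $\tau=e_i$. ∎

Under Assumption 2, fix weights $w_i>0$ and define
$$\Gamma=\sum_iw_i\psi_i\psi_i^\top,\qquad \Theta_{\rm ls}=\sum_iw_iz_i^+\psi_i^\top\Gamma^{-1},\qquad |\Theta|_\Gamma=\|\Theta\Gamma^{1/2}\|_F,$$
$$Y=\sum_iw_i(z_i^+-\Theta_{\rm ls}\psi_i)(z_i^+-\Theta_{\rm ls}\psi_i)^\top,\qquad R^2=\sum_iw_i\gamma_i^2-\operatorname{tr}Y.$$
The normal equations give
$$\begin{bmatrix}\xi\\\eta\end{bmatrix}^\top C(w,Y)\begin{bmatrix}\xi\\\eta\end{bmatrix}=\|\eta-\Theta_{\rm ls}^\top\xi\|_\Gamma^2. \tag{5}$$
The trace estimate in Lemma 1, with $(\tau,X)=(w,Y)$, now shows that
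$$\Sigma\subseteq\mathcal E:=\{\Theta:\ |\Theta-\Theta_{\rm ls}|_\Gamma\le R\}.$$

Let $\Pi$ denote projection in the norm $|\cdot|_\Gamma$. The estimator is
$$\Theta_0=\Pi_\Sigma(\Theta_{\rm ls}),\qquad\Theta_{t+1}=\Pi_{\Sigma_t}(\Theta_t), \tag{6}$$
where $\Sigma_t=\{\Theta\in\Sigma:\|z_{t+1}-\Theta\psi(z_t,u_t)\|\le\gamma(z_t,u_t)\}$. It has the usual property of projection algorithms [7].

**Lemma 2.** Under Assumption 2, along every trajectory of (4),
$$\sum_{t\ge0}|\Theta_{t+1}-\Theta_t|_\Gamma^2\le R^2.$$

*Proof.* The set $\Sigma_t$ is closed, convex and contains $\Theta^*$. Hence
$$|\Theta_{t+1}-\Theta_t|_\Gamma^2\le|\Theta_t-\Theta^*|_\Gamma^2-|\Theta_{t+1}-\Theta^*|_\Gamma^2.$$
Sum over $t$ and use $|\Theta_0-\Theta^*|_\Gamma\le|\Theta_{\rm ls}-\Theta^*|_\Gamma\le R$. ∎

### B. Data-driven Controller Design for Bilinear Systems

Fix a polynomial $h$ such that $\mathbb Z=\{z:h(z)\ge0\}$ is a neighborhood of the origin. The choice $h=0$ gives $\mathbb Z=\mathbb R^N$. The program has the following variables:

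- a scalar $\lambda>0$ and a constant $N\times N$ matrix $H\succ0$;
- polynomial matrices $L(z)\in\mathbb R^{m\times N}$ and $X(z)=X(z)^\top$;
- strictly SOS polynomials $d,g_x,g_u$ and SOS polynomials $\tau_1,\dots,\tau_T,\sigma$;
- an SOS matrix $S(z)$.

Put $W=dEH+GL$ and $J=[\,0_{m\times N}\ \ G^\top\ \ 0_{m\times N}\ \ I_m\ \ 0_{m\times N}\,]$, and define
$$Q=\begin{bmatrix}\operatorname{diag}\big(dH-(g_x+g_u)I_N,\,0\big)-M(\tau,X)&0&0&\begin{bmatrix}0\\W\end{bmatrix}\\ \star&\frac{g_x}{c_x^2}I_N&0&dH\\ \star&\star&\frac{g_u}{c_u^2}I_m&L\\ \star&\star&\star&\lambda dH\end{bmatrix}+\sigma J^\top J.$$
The essential addition to [1] is the last term. The SOS program is
$$Q-hS\ \text{ is SOS},\qquad C(\tau,X)\ \text{ is SOS}. \tag{7}$$

From a solution, form $V(z)=z^\top H^{-1}z$ and the rational functions
$$K=\frac{LH^{-1}}d,\quad D=H-\frac{g_x+g_u}dI,\quad\bar\sigma=\frac\sigma d,\quad\kappa_x=\frac{c_x^2d}{g_x},\quad\kappa_u=\frac{c_u^2d}{g_u}.$$
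The control law is
$$\mu(z,\Theta)=\big[(1+\bar\sigma\kappa_u)I+\bar\sigma G^\top\Theta^\top D^{-1}\Theta G\big]^{-1}\big[K-\bar\sigma G^\top\Theta^\top D^{-1}\Theta E\big]z. \tag{8}$$
For $\sigma=0$, this is read as $\mu=K(z)z$, and no estimator is needed.

**Theorem 1.** Suppose that Assumption 1 and (7) hold, together with one of the following:

(a) $\sigma=0$. In this case set $\beta=0$.

(b) Assumption 2 holds, $\mathbb Z$ is compact, and $D\succ0$ on $\mathbb Z$. In this case set $\beta=R^2\max_{\mathbb Z}\chi$, where
$$\chi=\|D^{-1}\|\Big(\|\Gamma^{-1/2}(E+GK)H^{1/2}\|+\sqrt{2\lambda\bar\sigma}\,\|\Gamma^{-1/2}G\|\Big)^2.$$

Apply $u_t=\mu(z_t,\Theta_t)$ to (4). Then, for every $\Theta^*\in\Sigma$, all residuals satisfying (3), and every $t\ge1$ with $z_0,\dots,z_{t-1}\in\mathbb Z$,
$$V(z_t)\le\Big(\lambda+\frac\beta t\Big)^tV(z_0)\le e^{\beta/\lambda}\lambda^tV(z_0). \tag{9}$$
If $\lambda<1$ and $\{V\le\ell\}\subseteq\mathbb Z$, then (9) holds for all $t\ge1$ whenever $V(z_0)\le e^{-\beta/\lambda}\ell$.

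*Proof.* Fix $z\in\mathbb Z$ and put $u^\circ=Kz$.

*Step 1: the residual.* If $\|r\|\le\gamma(z,u)$, then for every $\xi$,
$$2\xi^\top r\le\frac{g_x+g_u}{d}\|\xi\|^2+\kappa_x\|z\|^2+\kappa_u\|u\|^2.$$
Since $V(v)=\max_\xi(2\xi^\top v-\xi^\top H\xi)$, it follows that
$$V(\Theta\psi(z,u)+r)\le\sup_\xi\big(2\xi^\top\Theta\psi(z,u)-\xi^\top D\xi\big)+\kappa_x\|z\|^2+\kappa_u\|u\|^2. \tag{10}$$

*Step 2: each consistent model has a good input.* Let $\Theta\in\Sigma$. Evaluate the nonnegative quadratic form $Q(z)/d(z)$ at
$$(\xi,\eta,a,b,y)=(\xi,\Theta^\top\xi,a,b,-H^{-1}z).$$
By Lemma 1, the contribution of $-M$ is nonpositive and can be dropped. With $j=G^\top\Theta^\top\xi+b$, we obtain, for all $\xi,a,b$,
$$2\xi^\top\Theta Ez+2a^\top z+2j^\top u^\circ-\bar\sigma\|j\|^2-\xi^\top D\xi-\frac{\|a\|^2}{\kappa_x}-\frac{\|b\|^2}{\kappa_u}\le\lambda V(z). \tag{11}$$

If $\bar\sigma(z)=0$, take $a=\kappa_xz$ and $b=\kappa_uu^\circ$. Then (10) and (11) give $V(\Theta\psi(z,u^\circ)+r)\le\lambda V(z)$ for every $\Theta\in\Sigma$. This proves (9) in case (a).

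Now consider case (b) with $\bar\sigma(z)>0$, and define
$$F_\Theta(v)=\|\Theta\psi(z,v)\|_{D^{-1}}^2+\kappa_x\|z\|^2+\kappa_u\|v\|^2+\frac{\|v-u^\circ\|^2}{\bar\sigma}.$$
By (8), its unique minimizer is $u=\mu(z,\Theta)$. In (11), take $\xi=D^{-1}\Theta\psi(z,u)$, $a=\kappa_xz$ and $b=\kappa_uu$. Stationarity of $F_\Theta$ reads $u^\circ=u+\bar\sigma j$, so the left side of (11) equals $F_\Theta(u)$. Thus
$$\min_vF_\Theta(v)\le\lambda V(z)\qquad\text{for all }\Theta\in\Sigma. \tag{12}$$

*Step 3: using the previous model causes only a quadratic loss.* Write $z=z_t$, $u=u_t$, $\psi=\psi(z,u)$, $\Theta=\Theta_t$, $\Theta'=\Theta_{t+1}$ and $\Delta=\Theta'-\Theta$. By (6), $z_{t+1}=\Theta'\psi+r'$ with $\|r'\|\le\gamma(z,u)$. Using (10) and completing the square,
$$V(z_{t+1})\le F_{\Theta'}(u)=\min_vF_{\Theta'}(v)+\|\Lambda^{-1/2}\zeta\|^2, \tag{13}$$
where
$$\Lambda=G^\top\Theta'^\top D^{-1}\Theta'G+(\kappa_u+\bar\sigma^{-1})I,\qquad\zeta=\tfrac12\nabla F_{\Theta'}(u).$$
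Since $\nabla F_\Theta(u)=0$,
$$\zeta=G^\top\Theta'^\top D^{-1}\Delta\psi+G^\top\Delta^\top D^{-1}\Theta\psi.$$
The definition of $\Lambda$ gives $\|\Lambda^{-1/2}G^\top\Theta'^\top D^{-1/2}\|\le1$ and $\|\Lambda^{-1/2}\|\le\sqrt{\bar\sigma}$. Therefore
$$\|\Lambda^{-1/2}\zeta\|\le\|D^{-1}\|^{1/2}|\Delta|_\Gamma\Big(\|\Gamma^{-1/2}\psi\|+\sqrt{\bar\sigma}\,\|\Gamma^{-1/2}G\|\,\|\Theta\psi\|_{D^{-1}}\Big).$$
Now $\psi=(E+GK)z+G(u-u^\circ)$, and (12) for $\Theta$ implies
$$\|\Theta\psi\|_{D^{-1}}+\bar\sigma^{-1/2}\|u-u^\circ\|\le\sqrt{2\lambda V(z)}.$$
These estimates yield $\|\Lambda^{-1/2}\zeta\|^2\le\chi(z)|\Delta|_\Gamma^2V(z)$. Inserting this and (12) for $\Theta'$ into (13) gives
$$V(z_{t+1})\le\big(\lambda+\chi(z_t)|\Theta_{t+1}-\Theta_t|_\Gamma^2\big)V(z_t). \tag{14}$$
By Step 2, (14) also holds when $\bar\sigma(z_t)=0$.

*Step 4: the product.* By Lemma 2, the first $t$ factors in (14) have arithmetic mean at most $\lambda+\beta/t$. The arithmetic–geometric mean inequality gives (9). The last assertion follows by induction, since (9) keeps the state in $\{V\le\ell\}$. ∎

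**Remark 1.** For fixed $d$, $\lambda$ and degrees, (7) is a semidefinite program. The condition $D\succ0$ can be imposed by one more SOS constraint that is linear in the variables. Each online step solves a convex program with $T+1$ constraints, however long the controller has run. Inequality (12) explains the role of $\sigma$: the input may deviate from $K(z)z$ in a model-dependent way, at a price inversely proportional to $\bar\sigma$.

We next compare (7) with the program of [1].

**Proposition 1.** Suppose that Assumption 1 holds.

(i) Every solution $(H,L,d,\tau,g,\rho)$ of the program in [1, Theorem 1] gives a solution of (7) with $h=0$, $\sigma=0$, $X=0$, $\lambda<1$ and the same controller.

(ii) Every solution of (7) with $\sigma=0$ and $X=0$ satisfies $c_x^2(N-1)\le\lambda$. Hence the program of [1] requires $c_x^2(N-1)<1$ for every plant, data set, degree and denominator.

*Proof.* (i) Set $g_x=g_u=g/2$. The quadratic form in [1] is that of $Q$, with $\lambda d\,y^\top Hy$ replaced by
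$$d\,(y^\top Hy+2y^\top Hy'+\rho\|y'\|^2)$$
for an additional vector $y'$. Substituting $y'=-Hy/\rho$ preserves the SOS property and leaves the block $d(H-H^2/\rho)$. For $\lambda=1-\lambda_{\min}(H)/\rho$, the matrix $d(\lambda H-H+H^2/\rho)$ is SOS. Adding it shows that $Q$ is SOS. Finally, $\lambda>0$ because $Q\succeq0$ has the nonzero off-diagonal block $dH$ in its last block column.

(ii) Evaluate at $z=0$ and scale so that $d(0)=1$. Put $s=\sum_i\tau_i\gamma_i^2$ and $\varrho_i=z_i^+-\Theta_s\psi_i$. Testing $Q$ on $(\xi,\Theta_s^\top\xi,0,0,0)$ gives $H\succeq sI-\sum_i\tau_i\varrho_i\varrho_i^\top$. Testing it on $(0,Ev,0,0,-v/\lambda)$ gives $H\preceq\lambda\sum_i\tau_iz_i^f(z_i^f)^\top$. Taking traces,
$$(N-1)s\le\operatorname{tr}H\le\lambda s/c_x^2.$$
Since $\operatorname{tr}H>0$, we have $s>0$, and the claim follows. ∎

The next result describes what the term $\sigma J^\top J$ makes feasible. We use two standard facts.

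- **(F1)** If $q,q'$ are quadratic forms and $q(\omega)>0$ for all $\omega\ne0$ with $q'(\omega)\le0$, then $q+\nu q'$ is positive definite for some $\nu>0$. This is the strict S-lemma if $q'$ takes a negative value, and Finsler's lemma otherwise [16, Sec. 2.6].
- **(F2)** If $h=s^2-\|z\|^2$ with $s>0$, and a symmetric polynomial matrix $Q$ is positive definite on $\mathbb Z$, then $Q-hS$ is SOS for some SOS matrix $S$ [17].

**Proposition 2.** Let Assumptions 1 and 2 hold, let $h=s^2-\|z\|^2$, and fix $H\succ0$ and $\lambda>0$. Suppose that for each $z\in\mathbb Z$ there are numbers $g_x,g_u>0$, with $D=H-(g_x+g_u)I\succ0$, such that each $\Theta\in\mathcal E$ has a gain $K'=K'(z,\Theta)$ satisfying
$$(E+GK')^\top\Theta^\top D^{-1}\Theta(E+GK')+\frac{c_x^2}{g_x}I+\frac{c_u^2}{g_u}K'^\top K'\prec\lambda H^{-1}. \tag{15}$$
Then, for sufficiently large degrees, (7) has a solution with $d=1$ and $L=0$ that satisfies (b).

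*Proof.* Fix $z$, and take $d=1$, $L=0$ and $(\tau,X)=\nu(w,Y)$. By (5), the form of $Q$ at $\omega=(\xi,\eta,a,b,y)$ is $q+\nu q'+\sigma\|J\omega\|^2$, where
$$q=\xi^\top D\xi+\frac{g_x}{c_x^2}\|a\|^2+\frac{g_u}{c_u^2}\|b\|^2+\lambda y^\top Hy+2(E^\top\eta+a)^\top Hy,$$
$$q'=\|\eta-\Theta_{\rm ls}^\top\xi\|_\Gamma^2-R^2\|\xi\|^2.$$

Suppose $\omega\ne0$, $J\omega=0$ and $q'\le0$. Then $\eta=\Theta^\top\xi$ for some $\Theta\in\mathcal E$. Indeed, $\xi=0$ forces $\eta=0$, and otherwise we can take
$$\Theta=\Theta_{\rm ls}+\xi(\eta-\Theta_{\rm ls}^\top\xi)^\top/\|\xi\|^2.$$
Add the vanishing term $2(J\omega)^\top K'Hy$ to $q$. By (15) and a Schur complement, the resulting form in $(\xi,a,b,y)$ is positive definite. Hence $q(\omega)>0$. Applying (F1) first on $\ker J$, and then with the form $\|J\omega\|^2$, gives $\nu,\sigma>0$ with $Q(z)\succ0$.

For each $z$, the positive tuples $(g_x,g_u,\nu,\sigma)$ with $Q(z)\succ0$ and $D\succ0$ thus form a nonempty convex set. Each such tuple remains valid near $z$, so a partition of unity gives a continuous choice on $\mathbb Z$. Approximate the square roots of its entries uniformly by polynomials, square these, and add a small positive constant. This gives strictly SOS choices that preserve both inequalities. Now apply (F2). The matrix $C(\tau,X)=\nu C(w,Y)$ is SOS by (5). ∎

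**Remark 2.** Condition (15) is a strict pointwise version of the model-based test in [3]. The gains $K'(z,\Theta)$ may be unrelated to one another and are never computed.

### C. Koopman-based Data-driven Controller Design for Nonlinear Systems

The bound (3) is only available on $\mathbb X\times\mathbb U$, so the sampled trajectory must stay there while the estimator learns.

**Theorem 2.** Let the hypotheses of Theorem 1 hold with $\lambda<1$. There is $\ell>0$ such that every $z$ with $V(z)\le\ell$ satisfies
$$z\in\mathbb Z,\qquad[I_n\ \ 0]z\in\mathbb X,\qquad\mu(z,\Theta)\in\mathbb U\ \text{ for all }\Theta\in\Sigma.$$
For any such $\ell$, apply the sampled controller $u_t=\mu(\Phi(x_t),\Theta_t)$ to (1). Then there is $k>0$ such that every solution starting in
$$\Omega=\{x:\ V(\Phi(x))\le e^{-\beta/\lambda}\ell\}$$
satisfies $(x_t,u_t)\in\mathbb X\times\mathbb U$ for all $t$, and $\|x(s)\|\le k\lambda^{s/(2T_s)}\|x(0)\|$ for all $s\ge0$.

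*Proof.* By (12), $\|\mu(z,\Theta)\|\le\|Kz\|+\sqrt{\bar\sigma\lambda V(z)}$ on $\mathbb Z\times\Sigma$. On bounded subsets of $\mathbb Z$, this is at most a constant times $\|z\|$. Hence $\ell$ exists.

Let $x_0\in\Omega$. If $V(z_j)\le\ell$ for all $j<t$, then Assumption 1 applies to the first $t$ transitions. Theorem 1 with $\Theta^*=\Theta_s$ gives (9), and so $V(z_t)\le\ell$. By induction, (9) and the constraints hold for all $t$. Since $\|x\|\le\|\Phi(x)\|$ and $\Phi$ is Lipschitz on bounded sets, $\|x_t\|+\|u_t\|\le k'\lambda^{t/2}\|x_0\|$ for a constant $k'$.

The set reached from $\mathbb X$ within time $T_s$ under constant inputs in $\mathbb U$ is compact. On this set, $\|\dot x\|\le k''(\|x\|+\|u\|)$ for a constant $k''$. Grönwall's inequality therefore bounds the state on the $t$-th sampling interval by a fixed multiple of $\|x_t\|+\|u_t\|$. ∎

**Remark 3.** Acting on a consistent model is the principle of [10], Lemma 2 is classical, and $\sigma J^\top J$ is the Finsler form of gain elimination [16]. The contribution here is their combination in (7), (8) and (14). Because the input minimizes the bound certified offline, a model update affects the decay factor only to second order. Square-summable updates then preserve the exact rate $\lambda$, without online excitation or convergence to the true matrices.

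## IV. Examples and Lower Bounds

All examples are verified analytically. We say that a static feedback *stabilizes $\Sigma$* if, for all $\Theta^*\in\Sigma$ and $r\in Re$, the origin of (4) is Lyapunov stable and attracts a neighborhood $\mathcal O$ independent of $(\Theta^*,r)$. No continuity or common Lyapunov function is required.

### A. A single-input example

Let $\dot x_1=u$, $\dot x_2=-(\log2)x_2$, $T_s=1$, $\Phi(x)=x$ and $c_x=c_u=c=10^{-3}$. Then $A_s=\operatorname{diag}(1,\tfrac12)$, $B_s=e_1$ and $\tilde B_s=0$. Take the five samples
$$(z,u)=(0,1),\quad(e_2,0),\quad(e_2,1),\quad(\tfrac c3e_1,1),\quad(\tfrac c3e_1,-1).$$

*No static feedback stabilizes $\Sigma$.* Changing the entry $A_{11}$ to any value in $[-2,4]$ preserves consistency. With $r=0$, these models leave the first coordinate axis invariant. If a feedback $\pi$ satisfies $|\pi(ve_1)|\le3|v|$ at some nonzero $ve_1\in\mathcal O$, then $A_{11}=1-\pi(ve_1)/v$ makes this point an equilibrium. Otherwise, for $A_{11}=1$, the magnitude of the state on this axis at least doubles at each step in $\mathcal O$, and the origin is unstable.

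*Theorem 1 applies with $\lambda=0.6$.* The five regressors are independent. The weights $w_i=\gamma_i^{-2}$ give $\Theta_{\rm ls}=\Theta_s$ and $R^2=5$. Every $\Theta=[A\ \ B\ \ \tilde B]\in\mathcal E$ therefore satisfies
$$\|B-B_s\|,\ \|(A-A_s)e_2\|\le\sqrt5\,c<0.003,\qquad\|(A-A_s)e_1\|\le\tfrac32\sqrt{10}\,(1+\tfrac c3)<4.8.$$
Choose $K'=-[A_{11}\ \ A_{12}]/B_1$, so that $\|K'\|\le6$. The first row of $A+BK'$ vanishes, and the entries of its second row are at most $5$ and $0.51$ in magnitude.

Take $H=\operatorname{diag}(1,100)$ and $g_x=g_u=1/4$. At $z=0$, the left side of (15), multiplied on both sides by $H^{1/2}$, has norm at most
$$\frac{5^2+5.1^2}{99.5}+400c^2+14400c^2<0.53.$$
Since $\mathcal E$ is compact, (15) holds with $\lambda=0.6$ on a ball around the origin. Proposition 2 applies.

### B. Residual tolerance and the optimal transient

Let $N=n=m$, $\Phi(x)=x$, $T_s=1$ and $\dot x=u$. The samples then satisfy $z_i^+=z_i^f+u_i^f$, although the designer only knows (3). Write $c=c_x$. No controller can handle $c\ge1$, since a residual aligned with $\Theta^*\psi$ gives $\|z_{t+1}\|\ge c\|z_t\|$.

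**Theorem 3.** In this setting, let $0<c<1$ and $T\ge2$.

(i) Take the $T=N^2+2N$ samples $(e_i,0)$, $(0,e_j)$ and $(e_i,e_j)$. For every $\epsilon>0$ and all sufficiently small $c_u>0$, depending on $N,c,\epsilon$, Theorem 1(b) applies on a ball with $\lambda<1$. Its controller can be chosen so that, for all $z_0$ in a neighborhood of the origin, all $\Theta^*\in\Sigma$, all residuals satisfying (3), and all $t\ge1$,
$$\|z_t\|^2\le\Big[c^2\Big(1+\sqrt{N/t}\Big)^2+\epsilon\Big]^t\|z_0\|^2. \tag{16}$$

(ii) For any $T$ samples, any $c_u>0$, any deterministic causal controller and any $1\le t<N/2$, there are $\Theta^*\in\Sigma$, $r\in Re$ and $z_0$ of any prescribed positive norm such that
$$\|z_t\|^2\ge\Big[c^2\Big(1+\frac{\sqrt{N-2t}}{\sqrt t+\sqrt{2\log T}}\Big)^2\Big]^t\|z_0\|^2. \tag{17}$$

(iii) For any $T$ samples and any $c_u>0$, no static feedback stabilizes $\Sigma$ if
$$c^2\sqrt N\ge(2+c)\big(1+\sqrt{2\log T}\big).$$

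The lower bounds combine the successive orthogonalization of Chen and Hazan [14] with directions that the data barely see. Such directions also underlie lower bounds for misspecified linear bandits [15]. The following standard Chernoff argument supplies them.

**Lemma 3.** Let $a_1,\dots,a_T$ have norm at most one, with $T\ge2$. Suppose that subspaces of dimension at least $k\ge1$ are presented in turn, each possibly depending on earlier choices. One can choose unit vectors $v_0,\dots,v_{t-1}$, one from each subspace, such that
$$\sum_{j<t}(a_i^\top v_j)^2\le\big(\sqrt t+\sqrt{2\log T}\big)^2/k\qquad\text{for all }i.$$

*Proof.* If $v$ is uniform on the unit sphere of such a subspace, then $\mathbb E(a_i^\top v)^{2l}\le(2l-1)!!/k^l$. Thus, for $0<\theta<1$,
$$\mathbb E\exp\big(\theta k(a_i^\top v)^2/2\big)\le(1-\theta)^{-1/2}\le\exp\frac{\theta}{2(1-\theta)}.$$
At each step, some choice therefore increases $\sum_i\exp\big(\frac{\theta k}2\sum_j(a_i^\top v_j)^2\big)$ by at most this factor. The sum starts at $T$, so
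$$k\sum_{j<t}(a_i^\top v_j)^2\le\frac{2\log T}\theta+\frac t{1-\theta}.$$
Fix $\theta$ in advance as the minimizer of the right side. ∎

*Proof of Theorem 3.* **(i)** The minimum of
$$\varphi_t(g)=\frac{c^2}g+\frac{Nc^2}{t(1-g)}$$
over $g\in(0,1)$ is $c^2(1+\sqrt{N/t})^2$. Choose $g_\infty\in(c^2,1)$ with $c^2/g_\infty<c^2+\epsilon/3$. This value attains the minimum to within $\epsilon/3$ for all large $t$. Let $\mathcal G$ consist of $g_\infty$ and the minimizers for the finitely many remaining $t$. Choose $0<\epsilon'\le\epsilon/3$ with $c^2/g_\infty+\epsilon'<1$.

For each $g\in\mathcal G$, and a constant $k_0$ to be fixed, set
$$k=\frac{k_0(1-g)}{1+k_0c_u^2},\qquad\lambda=\frac{c^2}g+\epsilon',\qquad g_x=g,\qquad g_u=kc_u^2,\qquad\sigma=k.$$
Take $d=1$, $H=I$, $L=0$ and $X=0$. On the three groups of samples, use the multipliers $\tau^\circ:=2/\epsilon'$, $k$, $c_u$ and the weights $1$, $1/c_u$, $c_u$, respectively. Then $D=(k/k_0)I$, and (8) becomes
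$$2u=-k_0G^\top\Theta^\top\Theta\psi(z,u).$$
All $g\in\mathcal G$ therefore give the same controller and estimator.

*Feasibility.* Split $\eta=(\eta_1,\eta_2,\eta_3)$ as in $\psi$. The form of $Q(0)$ is
$$q_0-\big[k(N+1)c_u^2+N^2c_u(c+c_u)^2\big]\|\xi\|^2+c_u\sum_{i\in\text{group }3}(\xi^\top z_i^+-\eta^\top\psi_i)^2, \tag{18}$$
where
$$\begin{aligned}q_0={}&(1-g-\tau^\circ Nc^2)\|\xi\|^2+\tau^\circ\|\xi-\eta_1\|^2+\frac g{c^2}\|a\|^2+\lambda\|y\|^2+2(\eta_1+a)^\top y\\&+k\big(\|\xi-\eta_2\|^2+\|\eta_2+b\|^2+\|b\|^2\big).\end{aligned}$$
The last bracket vanishes only if $\xi=\eta_2=b=0$. On this subspace, $q_0$ is positive definite in $(\eta_1,a,y)$, because $\lambda>1/\tau^\circ+c^2/g$. By (F1), we can fix $k_0$ so large that, at $c_u=0$ and for all $g\in\mathcal G$, $q_0$ is positive definite in the variables other than $\eta_3$.

For small $c_u>0$, the first two terms of (18) together keep this property. The last term is nonnegative, and it is positive when only $\eta_3$ is nonzero. Hence $Q\succ0$ on a small ball, and (F2) gives (7).

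*The constant $\beta$.* The regressors form a basis, from which
$$R^2=Nc^2+Nc_u+N^2c_u(c+c_u)^2,\qquad\|\Gamma^{-1/2}E\|=1,\qquad\|\Gamma^{-1/2}G(0)\|=\sqrt{c_u}.$$
Thus $R^2\chi(0)\to Nc^2/(1-g)$ as $c_u\to0$. Taking first $c_u$ and then the ball small, we get $\beta\le Nc^2/(1-g)+\epsilon/3$ for every $g\in\mathcal G$. The certificate for $g_\infty$ has $\lambda<1$ and keeps trajectories with small $z_0$ in the ball. For each $t$, applying (9) with the best $g\in\mathcal G$ proves (16).

**(ii)** Let $a_i=z_i^f/\|z_i^f\|$, with $a_i=0$ if $z_i^f=0$, and put
$$\delta=\frac{c\sqrt{N-2t}}{\sqrt t+\sqrt{2\log T}}.$$
We construct orthonormal vectors $v_0,\dots,v_t$, selecting the first $t$ by Lemma 3 with $k=N-2t$. Let $z_0$ be a positive multiple of $v_0$. After the controller chooses $u_j$, select $v_{j+1}$ orthogonal to $v_0,\dots,v_j,u_0,\dots,u_j$. The available subspace has dimension at least $N-2t$. Set
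$$z_{j+1}=z_j+u_j+\delta\sum_{l\le j}v_{l+1}v_l^\top z_j+c\|z_j\|v_{j+1}.$$
By induction, $z_j\in\operatorname{span}(v_0,\dots,v_j,u_0,\dots,u_{j-1})$, so $v_l^\top z_j=0$ for $l>j$. The sequence is therefore a trajectory of the single model
$$\Theta^*=\Big[\,I+\delta\sum_{l<t}v_{l+1}v_l^\top\quad I\quad0\,\Big].$$
By Lemma 3, its error on sample $i$ is at most $c\|z_i^f\|$, so $\Theta^*\in\Sigma$. Moreover,
$$v_{j+1}^\top z_{j+1}=\delta v_j^\top z_j+c\|z_j\|\ge(\delta+c)\,v_j^\top z_j,$$
which gives (17). Each $z_j$ has a positive component along $v_j$, whereas earlier states have none. The states are thus distinct, and the residuals used, extended by zero, define a function in $Re$.

**(iii)** Let $\delta=c\sqrt N/(1+\sqrt{2\log T})$, so that $c\delta\ge2+c$. Lemma 3 with $t=1$ and $k=N$ gives a unit vector $v$ such that $[I+v'v^\top\ \ I\ \ 0]\in\Sigma$ whenever $\|v'\|\le\delta$.

Suppose that $\pi$ stabilizes $\Sigma$. If $\|\pi(z)\|\le\delta|v^\top z|$ at some nonzero $z\in\mathcal O$, then one of these models makes $z$ an equilibrium. Hence $\|\pi(z)\|\ge\delta|v^\top z|$ throughout $\mathcal O$.

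Now take $\Theta^*=[I\ \ I\ \ 0]$ and $r(z,u)=\pm c\|z\|v$, with the plus sign exactly when $v^\top(z+u)\ge0$. Then $|v^\top z_t|\ge c\|z_{t-1}\|$, so a trajectory from a nonzero point never reaches zero. If it converges to zero, then for all large $t$,
$$c\delta\|z_{t-1}\|\le\|u_t\|\le\|z_{t+1}\|+(1+c)\|z_t\|.$$
This gives $\max\{\|z_t\|,\|z_{t+1}\|\}\ge\|z_{t-1}\|>0$ for all large $t$, contradicting convergence. ∎

**Remark 4.** Fix $c\in(0,1)$ and use the data of (i), with $c_u$ sufficiently small. For large $N$, our design succeeds, while (iii) excludes every static design. The per-step factors in (16) and (17) have ratio tending to one when $\log N\ll t\ll N$. If $t=\lfloor c^2N/32\rfloor\ge2\log T$, then (17) also forces $\|z_t\|\ge2^t\|z_0\|$. A transient factor such as the one in (9) is therefore unavoidable in general.

## V. Conclusion

We extended the SOS program of [1] so that the feedback gain may depend on the consistent model. On compact regions and with full-rank data, a projection estimator realizes the certified rate with an explicit transient factor. This covers data sets that no static feedback can handle, and the per-step bound is asymptotically sharp in the setting of Theorem 3. The program remains a sufficient condition: it uses one quadratic Lyapunov function for all consistent models, and adaptation helps only where the input can compensate for the model uncertainty.

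## References

[1] Y. Xie, Z. Xiong, J. Berberich, A. Papachristodoulou, and F. Allgöwer, "A Koopman set-membership approach for nonlinear data-driven control with stability guarantees," arXiv:2606.01378, 2026.

[2] R. Strässer, M. Schaller, K. Worthmann, J. Berberich, and F. Allgöwer, "SafEDMD: A Koopman-based data-driven controller design framework for nonlinear dynamical systems," *Automatica*, vol. 185, 112732, 2026.

[3] R. Strässer, J. Berberich, and F. Allgöwer, "Koopman-based control using sum-of-squares optimization: Improved stability guarantees and data efficiency," *European Journal of Control*, 2025, arXiv:2411.03875.

[4] H. J. van Waarde, M. K. Camlibel, J. Eising, and H. L. Trentelman, "Quadratic matrix inequalities with applications to data-based control," *SIAM J. Control Optim.*, vol. 61, no. 4, 2023.

[5] A. Bisoffi, C. De Persis, and P. Tesi, "Trade-offs in learning controllers from noisy data," *Systems & Control Letters*, vol. 154, 104985, 2021.

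[6] H. Huang, M. K. Camlibel, and H. J. van Waarde, "A new noise model for data-driven control: Generalized Frobenius norm bounds," arXiv:2606.28557, 2026.

[7] G. C. Goodwin and K. S. Sin, *Adaptive Filtering Prediction and Control*. Prentice-Hall, 1984.

[8] G. Kreisselmeier and B. D. O. Anderson, "Robust model reference adaptive control," *IEEE Trans. Automat. Control*, vol. 31, no. 2, 1986.

[9] D. E. Miller and M. T. Shahab, "Classical pole placement adaptive control revisited: Linear-like convolution bounds and exponential stability," *Math. Control Signals Systems*, vol. 30, 2018.

[10] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," *AISTATS*, 2021, arXiv:2103.11055.

[11] X. Chen, U. Ghai, E. Hazan, and A. Megretski, "Robust online control with model misspecification," arXiv:2107.07732, 2021.

[12] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

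[13] A. Rantzer, "On minimax optimal dual control for fully actuated systems," arXiv:2511.22753, 2025.

[14] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," *COLT*, 2021.

[15] T. Lattimore, C. Szepesvári, and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," *ICML*, 2020.

[16] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[17] C. W. Scherer and C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Mathematical Programming*, vol. 107, pp. 189–211, 2006.
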